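# The price of prespecified tilting functions for the average treatment effect on the treated, under lack of positivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** When positivity is in doubt, propensity score (PS) weights for the average treatment effect on the treated (ATT) are stabilized by a tilting function, as in trimming, truncation or overlap weighting. To prevent cherry-picking, this function, or a list of $k$ of them, should be fixed in advance. We determine what this costs, for bounded outcomes, a fixed treated fraction and fixed $k$. The price of a list is the largest ratio, over covariate distributions, of the worst-case mean squared error of its best member to the minimax risk of an analyst who knows the PS and its distribution. Suppose the PS is fitted to $N$ participants by maximum likelihood in a correct logistic model with $14\le d\le N$ parameters. Then the smallest price of $k$ unimodal tilting functions has exact order $d(N/d)^{1/(2k+1)}$, and for $k=1$ it is attained by capping the weights at $(N/d)^{2/3}$. With the true PS and arbitrary tilting functions, the order is $N^{1/(3k+1)}$, and we find the exact asymptotic constant and an optimal list. The gap comes from an example in which a correct logistic model of fixed dimension, under quasi-separation, inflates a control's weight by a power of $N$ with probability bounded away from zero.

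## 1 Introduction

Propensity score (PS) weighting estimates the average treatment effect on the treated (ATT) by giving each control participant a weight equal to their odds of treatment. When some PSs are near 1, a handful of controls can dominate the estimate. The usual remedies trim or truncate the weights at a threshold, possibly with smoothing.

Liu, Li, Zhou and Matsouaka [1] observed that all these remedies multiply the ATT weights by a *tilting function* of the PS. They warned that discretion over the threshold invites cherry-picking. They proposed instead to fix the tilting function at $e(1-e)$, where $e$ is the PS, which gives the overlap weighted ATT (OWATT). Each tilting function defines its own estimand, and [1] assesses each estimator against its own estimand. These estimands can be far from the ATT: in one simulation of [1], the treatment effect is 20 for everyone and the OWATT is 16.87. We therefore ask how well any prespecified tilting function can do when the ATT remains the target.

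Prespecified rules that aim at the original target cap the weights at $\sqrt N$ (Ionides [2]) or at $\sqrt N\log N/5$ (Gruber et al. [3]). Other methods select the threshold from the data [4–6]; Orenstein [6], for instance, competes with the best threshold on a given list. The work closest to ours is that of Ma, Zhu, Jiao and Wainwright [7] on off-policy evaluation. They characterized the minimax risk for known weights up to constants, and attained it with a threshold tuned to the distribution of the weights. They also showed that not knowing the weights in a saturated model costs a factor of about the number of strata. We borrow their competitive ratio. To our knowledge, the best ratio attainable by prespecified tilting functions has not been determined, for either the true or an estimated PS.

In this paper we determine it in both cases, for lists of any fixed length. Table 1 gives the results for a single tilting function.

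| Weights | Price |
|---|---|
| OWATT | order $N$ |
| Truncation at $\sqrt N$ | at least order $N^{1/2}$ |
| Best unimodal tilting function, logistic PS with $14\le d\le N$ parameters | order $d^{2/3}N^{1/3}$ |
| Best tilting function, true PS | $(0.344\ldots+o(1))\{\pi(1-\pi)N\}^{1/4}$ |

*Table 1. Worst-case ratio to the minimax risk for the ATT, with outcomes in $[0,1]$ and treated fraction $\pi$.*

Section 2 sets up the problem, and Section 3 states the two theorems. Section 4 presents the example behind the lower bound for an estimated PS, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Definitions and Notations

### 2.1 The ATT and tilted weighting estimators

We observe $N$ i.i.d. copies of $(X,Z,Y)$, where $Z\in\{0,1\}$ is the treatment and $Y=Y(Z)$. Let $e(X)=P(Z=1\mid X)$, and let $w=e/(1-e)$ be the odds. We make three assumptions.

1. *Unconfoundedness:* $E\{Y(0)\mid X,Z\}=m_0(X)$.
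2. *Identification:* $e(X)<1$ almost surely, and $P(Z=1)=\pi$ for a fixed $\pi\in(0,1)$.
3. *Bounded outcomes:* $Y(0),Y(1)\in[0,1]$.

The PS may be arbitrarily close to 1. We call the law $D$ of $(X,Z)$ the *design*. Write $n=\pi N$, and write $E_1$ for expectation given $Z=1$. The ATT is $\tau=E_1Y-\theta$, where $\theta=E_1m_0(X)$.

We write a tilting function as a function $h:[0,\infty)\to[0,\infty)$ of the odds. The estimator of [1] is

$$\widehat\tau^h=\frac{\sum_iZ_iY_i}{\sum_iZ_i}-\frac{\sum_{i:Z_i=0}\widehat w_ih(\widehat w_i)Y_i}{\sum_{i:Z_i=0}\widehat w_ih(\widehat w_i)},$$

where $\widehat w_i$ are the fitted odds and $0/0=0$. We write $\widetilde\tau^h$ when the true odds $w_i$ are used.

We call $h$ *unimodal* if $h(v)\ge\min\{h(u),h(u')\}$ whenever $u\le v\le u'$. This holds for every tilting function in [1]: constant, trimming, smooth trimming, truncation and overlap. Two families will be important:

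$$h(w)=\min(1,L/w)\quad\text{(truncation)},\qquad h(w)=\frac1{1+w/L}\quad\text{(shifted overlap)}.\tag{1}$$

Up to scale, the second gives a control its usual overlap weight [8] after the logistic intercept is lowered by $\log L$. It is also the harmonic weight of Metelli et al. [9].

A design is *logistic of dimension $d$* if $X\in\mathbb R^d$ and $\log w=X'\beta$ for some $\beta$. The distribution of $X$ is otherwise unrestricted. The fitted PSs maximize the likelihood over the closure in $[0,1]^N$ of the model's probability vectors. They are the usual fitted values when the maximum likelihood estimator is finite, and their limits under separation. In both cases

$$\sum_i(1-\widehat e_i)X_i=\sum_i(1-Z_i)X_i.\tag{2}$$

To see this, multiply the fitted odds by $\exp(sX_i'b)$, which stays within the closure, and differentiate the log-likelihood at $s=0$.

### 2.2 The price of a list

For an estimator $T$, let $\mathcal R(T;D)$ be the supremum of $E(T-\tau)^2$ over all outcome laws satisfying our assumptions. The benchmark is

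$$\mathcal R^*(D)=\inf_T\mathcal R(T;D),$$

where $T$ is any estimator and may depend on $D$. The *price* of a list $h_1,\dots,h_k$ is

$$\sup_D\ \min_{j\le k}\ \frac{\mathcal R(\widehat\tau^{h_j};D)}{\mathcal R^*(D)},$$

with the supremum over logistic designs of dimension $d$. With the true PS, we use $\widetilde\tau^{h_j}$ and take the supremum over all designs. A list is *prespecified* if it depends only on $N$, $d$ and $\pi$.

Throughout, $k\ge1$ is fixed. Positive constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend at most on $\pi$ and $k$.

## 3 The Price of Prespecified Tilting Functions

### 3.1 Estimated propensity score

**Theorem 1.** *Let $N\ge N_0(\pi,k)$, $1\le d\le N$ and $q=(N/d)^{1/(2k+1)}$.*

*(a) Let $d\ge14$. For any prespecified unimodal $h_1,\dots,h_k$, there are a logistic design $D$ of dimension $d$ and an outcome law such that*

$$P\Big\{\min_{j\le k}(\widehat\tau^{h_j}-\tau)^2\ge c\,dq\,\mathcal R^*(D)\Big\}\ge c.$$

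*(b) Let $h_j$ be either function in (1), with $L=q^{k+j}$. For every logistic design $D$ of dimension $d$,*

$$\min_{j\le k}\mathcal R(\widehat\tau^{h_j};D)\le C\,dq\,\mathcal R^*(D).$$

*Hence, for $d\ge14$, the smallest price of $k$ unimodal tilting functions has order $d(N/d)^{1/(2k+1)}$.*

*Proof.* See Appendices A.3 and A.4.

We make three remarks.

1. For $k=1$, no choice is left to the analyst. Truncation at $(N/d)^{2/3}$ has a price of order at most $d^{2/3}N^{1/3}$, whatever the overlap and the covariate distribution.
2. In (a), all $k$ estimates are wrong on the same sample. The bound therefore holds even for an analyst who knows $\tau$ and reports the closest estimate.
3. The OWATT estimator has a price of order $N$. Indeed, on a fixed design with two strata having different values of $e(1-e)$, it is inconsistent for the ATT, while $\mathcal R^*\lesssim1/N$. Truncation at $L$, with $1\ll L\ll N$, has a price of at least order $N/L$. To see this, place half of the treated at odds $4L$ and half at bounded odds. The worst-case bias is then bounded away from zero, while $\mathcal R^*\lesssim L/N$.

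### 3.2 True propensity score

Define

$$\phi(u)=\begin{cases}1-u/3,&0\le u\le1,\\ \tfrac23u^{-1/2},&u>1,\end{cases}\qquad v_0=\frac1{\pi(1-\pi)N},\qquad\widetilde q=\left\{\frac{(3\sqrt3-9/2)^6}{v_0}\right\}^{1/(3k+1)}.$$

The weight $w\phi(w/L)$ increases with the PS, as [1] recommends, and grows like $\sqrt w$ beyond $L$.

**Theorem 2.** *With the true PS, the smallest price of $k$ prespecified tilting functions, unimodal or not, is*

$$\{1+o(1)\}\,\tfrac{16}{27}\,\widetilde q\qquad(N\to\infty).$$

*It is attained asymptotically by $h_j(w)=\phi(w/\widetilde L_j)$, where $\widetilde L_j=\frac23n\sqrt{v_0}\,\widetilde q^{\,(3j-1)/2}$.*

*Proof.* See Appendices A.5 and A.6.

The exact constant allows us to rank the familiar methods.

**Corollary 1.** *Let $k=1$, use the true PS, and let $N$ be large. Shifted overlap weighting with $L=n(v_0/4)^{1/4}$ has at most $1.03$ times the smallest price. Every prespecified truncation has at least $1.74$ times the smallest price, and every prespecified hard trimming at least $8.2$ times.*

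*Proof.* See Appendix A.7.

This supports the preference of [1] for overlap-type weights over trimming and truncation, provided that the intercept is shifted by about $\frac34\log N$.

## 4 An Example of Weight Inflation

The list in Theorem 2 is unimodal, and its guarantee covers all logistic designs. Comparing the theorems, estimation of the PS raises the price by a power of $N$, even for fixed $d\ge14$. This contrasts with the familiar benefit of estimating the PS in regular problems [10], which is known to break down when $d$ grows [11]. The following construction explains the gap.

Let $K$ be an integer and let $g\ge K^4$. For $a\in\{1,\dots,K\}$, put $\nu_a=(1,a,\dots,a^8)$. A *block* consists of the following points of $\mathbb R^{10}$, where $A$ ranges over the four-element subsets of $\{1,\dots,K\}$.

| Point | Expected number of controls | True odds |
|---|---|---|
| $o=(1,0,\dots,0)$ | $1$ | $g$ |
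| $y_a=(1,7\nu_a)$ | $1/K$ | $g$ |
| $x_A=(1,4\sum_{a\in A}\nu_a)$ | $1/\binom K4$ | $g$ |

Within a larger design, a block has ten coordinates of its own. These vanish outside the block, and all other coordinates vanish on it. The logistic model is correct on the block, with coefficients $(\log g,0,\dots,0)$.

**Proposition 1.** *There are absolute constants $K_0$ and $c_0>0$ such that, for $K\ge K_0$, the following event has probability at least $c_0$: the sample contains a control at $o$ whose fitted odds lie within absolute constant factors of $gK^{4/3}$.*

*Proof.* See Appendix A.2.

The fit gains likelihood by singling out a control at one of the rare points $x_A$. The linear relation among the points then forces it to raise the odds at $o$. Singling out points of the curve $a\mapsto\nu_a$ with a nonnegative polynomial is the classical device behind neighborly polytopes [12]. The worst-case size of the logistic likelihood ratio itself was studied by Chardon, Pathak and Zhivotovskiy [13].

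For illustration, take one block with $g=N^{3/4}$ and $K=\lfloor g^{1/4}\rfloor$. Put everyone else in one stratum with bounded odds, so that $d=11$. Let $Y(1)=0$, let $Y(0)$ be the indicator of the block, and take $h\equiv1$. Then $\tau\to0$, and the estimator with the true PS has mean squared error $O(N^{-1/2})$, by (A.2) below. With the fitted PS, one control has weight of order $N$ with probability at least $c_0$, while the other stratum has total weight at most $N$. Along these designs, estimating a correct model with 11 parameters makes the conventional ATT estimator inconsistent.

## 5 Discussion

Prespecified weights can be much closer to optimal for the ATT than OWATT or the $\sqrt N$ rule. For fixed $d\ge14$, a single unimodal tilting function can reduce the price from order $N$ to order $N^{1/3}$, and no further. A list of three, the number of thresholds compared in [1], can reduce it to order $N^{1/7}$.

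These are worst-case results. The unfavorable designs depend on $N$. Those of Theorem 1 produce quasi-separation: some treated participants have fitted PS equal to 1, although every control has a finite weight. The lower bounds do not cover thresholds computed freely from the data, penalized fits, refitting after trimming, or augmented estimators. They also do not contradict the results of [1] on estimating the OWATT itself.

Theorem 2 is asymptotic, and its leading term is small at usual sample sizes. Its lower bound concerns mean squared error, with the member of the list chosen from the design and not from the sample. Finally, for $d\le13$ we prove only the upper bound in Theorem 1. We do not know the smallest dimension at which it is sharp.

## References

1. Liu Y, Li H, Zhou Y, Matsouaka RA. Average treatment effect on the treated, under lack of positivity. arXiv:2309.01334, 2023.
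2. Ionides EL. Truncated importance sampling. *J Comput Graph Stat* 2008; 17: 295–311.
3. Gruber S, Phillips RV, Lee H, van der Laan MJ. Data-adaptive selection of the propensity score truncation level for inverse-probability-weighted and targeted maximum likelihood estimators of marginal point treatment effects. *Am J Epidemiol* 2022; 191: 1640–1651.
4. Ma X, Wang J. Robust inference using inverse probability weighting. *J Am Stat Assoc* 2020; 115: 1851–1860.
5. Dorn J. How much weak overlap can doubly robust t-statistics handle? arXiv:2504.13273, 2025.
6. Orenstein P. Finite-sample guarantees for winsorized importance sampling. arXiv:1810.11130, 2018.
7. Ma C, Zhu B, Jiao J, Wainwright MJ. Minimax off-policy evaluation for multi-armed bandits. arXiv:2101.07781, 2021.
8. Li F, Morgan KL, Zaslavsky AM. Balancing covariates via propensity score weighting. *J Am Stat Assoc* 2018; 113: 390–400.
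9. Metelli AM, Russo A, Restelli M. Subgaussian and differentiable importance sampling for off-policy evaluation and learning. *NeurIPS* 2021.
10. Hirano K, Imbens GW, Ridder G. Efficient estimation of average treatment effects using the estimated propensity score. *Econometrica* 2003; 71: 1161–1189.
11. Su F, Mou W, Ding P, Wainwright MJ. When is the estimated propensity score better? High-dimensional analysis and bias correction. arXiv:2303.17102, 2023.
12. Gale D. Neighborly and cyclic polytopes. *Proc Sympos Pure Math* 1963; 7: 225–232.
13. Chardon H, Pathak R, Zhivotovskiy N. Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507, 2026.
14. Gill RD, Levit BY. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1995; 1: 59–79.
15. van de Geer S. *Empirical Processes in M-Estimation.* Cambridge University Press, 2000.

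## A Appendix: Technical Proofs

We repeatedly use the identity $NE\{(1-Z)wf(X)\}=nE_1f(X)$. It shows that $n^{-1}\sum\{Z_i-(1-Z_i)w_i\}Y_i$ is unbiased for $\tau$, and hence that

$$\mathcal R^*(D)\le(1+E_1w)/n.\tag{A.1}$$

Let $\bar Y_a$ be the mean of the $Y_i$ with weights $a_i\ge0$. For $\vartheta\in[0,1]$ and $s>0$, the bound $|\bar Y_a-\vartheta|\le1$ gives

$$s|\bar Y_a-\vartheta|\le\Big|\sum a_i(Y_i-\vartheta)\Big|+\Big|s-\sum a_i\Big|.\tag{A.2}$$

In particular, the treated mean has root mean squared error at most $2n^{-1/2}$. Every tilted estimator has risk at most 4.

### A.1 Lower bounds on the benchmark

Write

$$r=4\mathcal R^*(D),\qquad M=n\sqrt r,\qquad G(L)=E_1\min(1,w/L).$$

The first lemma is an ATT version of the lower bound in [7].

**Lemma 1.** *If $n\ge1$, then $r\ge1/(11n)$, and $G(L)\le11\sqrt r\max(1,M/L)$ for all $L>0$.*

*Proof.* Consider two outcome laws, with effects $\tau,\tau'$ and sample distributions $P,P'$. Cauchy–Schwarz gives $|E'T-ET|^2\le\chi^2(P',P)\operatorname{var}(T)$. Therefore

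$$2|\tau'-\tau|\le\sqrt r\,\{2+\chi^2(P',P)^{1/2}\}.$$

If the $\chi^2$ divergence of one observation is at most $1/N$, then $\chi^2(P',P)\le\exp(1)-1$, and the right side is at most $\sqrt{11r}$.

Under $P$, let both potential outcomes be fair coins. Changing the mean of $Y(1)$ to $(1+n^{-1/2})/2$ gives $r\ge1/(11n)$.

Next, suppose that $x=G(M)/\sqrt r>1$. Change instead $m_0$ to $\{1+x^{-1/2}\min(1,w/M)\}/2$. The divergence of one observation is at most $\pi G(M)/(xM)=1/N$. Thus $x^{-1/2}G(M)\le\sqrt{11r}$, that is, $x\le11$. Finally, $G(L)\le G(M)\max(1,M/L)$. ∎

The second lemma supplies the exact constant. Put $\eta=1/\log N$ and

$$V=\frac{1+E_1[w\,1(w\le\eta M)]}n,\qquad S=P(w>M/\eta\mid Z=1).$$

**Lemma 2.** *Uniformly over designs, $V+S^2\le\{1+o(1)\}r$.*

*Proof.* Use binary outcomes, with $Y(1)$ of mean $(1+\vartheta)/2$. Let $m_0=(1-\vartheta w)/2$ on $\{w\le\eta M\}$, let $m_0=\xi$ on $\{w>M/\eta\}$, and let $m_0=1/2$ elsewhere. Here $\xi\in\{0,1\}$ and $|\vartheta|\le a=1/(\sqrt\eta M)$. Then

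$$\tau=\vartheta nV/2-(\xi-1/2)S.$$

By Lemma 1, $\eta M\ge1$ for large $N$, and the expected number of controls with $w>M/\eta$ is at most $nS\eta/M\le11\eta$. Condition on there being none. The distribution of the data then does not involve $\xi$, and the Fisher information for $\vartheta$ is at most $I=\{1+O(\eta)\}n^2V$.

The van Trees inequality [14], with the squared-cosine prior on $[-a,a]$, bounds the Bayes risk for $\vartheta$ below by $(I+10/a^2)^{-1}$. Give $\xi$ an independent uniform prior. Since $1/a^2=\eta n^2r$,

$$r\ge\{1-O(\eta)\}\Big(S^2+\frac{V^2}{V+10\eta r}\Big)\ge\{1-O(\eta)\}(S^2+V-10\eta r).\qquad∎$$

### A.2 Proof of Proposition 1

Call the block *active* if the following two conditions hold.

- It contains exactly two controls, one at $o$ and one at some $x_A$.
- The treated counts at $o$, at $x_A$ and at each $y_a$ with $a\in A$ are within a factor 2 of $g$, $g/\binom K4$ and $g/K$, respectively.

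The first condition has probability $(1-1/N)(1-3/N)^{N-2}$. Given the indices and positions of the two controls, the six treated counts are binomial, with means $(N-2)/(N-3)$ times the values above. One mean is at least 24 and the others are at least $K^3$. Also $N\ge g\ge K^4$. For large $K_0$, Chebyshev's inequality therefore gives the second condition with probability at least $1/2$. So the block is active with probability at least some $c_0>0$.

Suppose that it is active, and let $\mu(x)=\sum_{i:X_i=x}(1-\widehat e_i)\ge0$. By (2), summing over the points of the block,

$$\sum_x\mu(x)\,x=o+x_A.$$

Apply to the last nine coordinates the linear form that sends $\nu_b$ to $\prod_{a\in A}(b-a)^2$. It vanishes at $o$, $x_A$ and $y_a$ for $a\in A$, and is positive at every other point of the block. Hence $\mu$ is supported on these six points. The four vectors $\nu_a$ are linearly independent, so $7\mu(y_a)+4\mu(x_A)=4$ for each $a\in A$. The total mass is 2. With $t=\mu(o)$, it follows that

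$$\mu(x_A)=\frac{2+7t}9,\qquad\mu(y_a)=\frac{4(1-t)}9,\qquad0\le t\le1.$$

If $N(x)$ participants are at $x$, the reciprocal fitted odds are $\lambda(x)=\mu(x)/\{N(x)-\mu(x)\}$. At the six points these are finite, with

$$\lambda(o)\asymp t/g,\qquad\lambda(x_A)\asymp K^4/g,\qquad\lambda(y_a)\asymp(1-t)K/g.$$

Because $9o+7x_A=4\sum_{a\in A}y_a$, every logistic fit satisfies

$$\lambda(o)^9\lambda(x_A)^7=\prod_{a\in A}\lambda(y_a)^4,$$

and this identity passes to the limit. Thus $t^9\asymp(1-t)^{16}K^{-12}$. For large $K_0$ this gives $t\asymp K^{-4/3}$, so the fitted odds at $o$ are $1/\lambda(o)\asymp gK^{4/3}$. ∎

### A.3 Proof of Theorem 1(a)

We may assume that $q\ge q_0$ for a large constant $q_0$. Otherwise, use the smaller dimension $\lfloor N/q_0^{2k+1}\rfloor$ and add zero coordinates. The resulting bound has order $N\ge dq$.

**The designs.** Let $B=\lfloor(d-4)/10\rfloor\asymp d$ and $K=\lfloor q^{3/8}\rfloor$, and put

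$$s_j=q^{j-k},\qquad L_j=q^{k+j},\qquad g_j=q^{k+j+1/2}.$$

Then $g_j\ge K^4$ for $j\ge0$. An active block with parameters $(g_j,K)$ has fitted odds in $[c_1L_{j+1},C_1L_{j+1}]$ at $o$, for absolute constants $c_1,C_1$.

For $j=0,\dots,k$, the design $D_j$ has five parts, which contain shares $f_1,\dots,f_5$ of the treated population.

- Part 5 consists of $B$ blocks with parameters $(g_j,K)$. Its share is $f_5=3Bg_j/n\lesssim s_j/\sqrt q$.
- Part 4 has share $f_4=s_j/10$ and odds $2C_1L_j$.
- Parts 1, 2 and 3 split the remaining share equally, and have odds $b_j/10$, $b_j$ and $10b_j$.

Each of parts 1–4 is a single point with its own indicator coordinate. We choose $b_j$ so that the controls have total probability $1-\pi$. For large $q_0$, we have $b_j\asymp1$ and $b_i/b_j\in[1/2,2]$. The design is logistic with $4+10B\le d$ coordinates, and the model contains an intercept.

Since $E_1w\lesssim q^{2j}$, (A.1) gives

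$$s_j^2\gtrsim Nq^{-2k}\,\mathcal R^*(D_j)=dq\,\mathcal R^*(D_j).\tag{A.3}$$

Call a sample *typical* if the eight treated and control counts in parts 1–4 are within 10% of their means, and at least $c_0B/2$ blocks are active. The eight means are at least of order $q$. The fraction of active blocks has mean at least $c_0$, so it is at least $c_0/2$ with probability at least $c_0/2$. For large $q_0$, a sample is thus typical with probability at least $c_0/4$.

**One tilting function serves at most one design.** Let $\widehat f_l$ be the share of the total control weight that $h$ places on part $l$. Say that $h$ *serves* $D_j$ if some typical sample from $D_j$ has $\max_l|\widehat f_l-f_l|\le\epsilon s_j$. Here $\epsilon\le1/50$ is a small constant.

Take such a sample, and write its total weight as $\gamma_jn>0$. By (2), the fitted odds $\widehat w_{jl}$ in part $l\le4$ equal the treated count divided by the control count. The total weight of that part is thus its treated count times $h(\widehat w_{jl})$. Since $f_l\ge s_j/10$,

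$$\gamma_j/2\le h(\widehat w_{jl})\le2\gamma_j,\qquad l=1,\dots,4.\tag{A.4}$$

For $q_0$ large relative to $1/\epsilon$, part 5 has weight at most $2\epsilon s_j\gamma_jn$. The fitted odds at the points $o$ of the active blocks sum to at least $c_0c_1BL_{j+1}/2\asymp s_jn$. For small enough $\epsilon$, one of these fitted odds, say $u_j$, therefore satisfies

$$h(u_j)\le\gamma_j/10,\qquad c_1L_{j+1}\le u_j\le C_1L_{j+1}.\tag{A.5}$$

Suppose that a unimodal $h$ serves both $D_i$ and $D_j$, with $i<j$. In parts 1–4, the fitted odds are within a factor 2 of the true odds. Hence

$$\widehat w_{i1}\le\widehat w_{j2}\le\widehat w_{i3},\qquad\widehat w_{j2}\le u_i\le\widehat w_{j4}.$$

The first ordering and (A.4) give $2\gamma_j\ge\gamma_i/2$. The second then gives $h(u_i)\ge\gamma_j/2\ge\gamma_i/8$, which contradicts (A.5).

**Conclusion.** There are $k+1$ designs, so some $D_j$ is served by no member of the list. On this design, let $Y(1)=0$, and let $Y(0)=\xi_l$ on part $l$. The absolute error of a tilted estimator is $|\sum_l\xi_l(\widehat f_l-f_l)|$.

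Draw $\xi$ uniformly from $[0,1]^5$. Fix a typical sample and a member of the list. Some coefficient $\widehat f_l-f_l$ exceeds $\epsilon s_j$ in absolute value, so the absolute error is below $\epsilon s_j/(4k)$ with probability at most $1/(2k)$. By a union bound and Fubini's theorem, there is a fixed $\xi$ for which all $k$ absolute errors are at least $\epsilon s_j/(4k)$ with probability at least $c_0/8$. Now apply (A.3). ∎

### A.4 Proof of Theorem 1(b)

**A bound on the fitted values.** Let $p_i$ and $\widehat p_i$ be the true and fitted probabilities of the observed $Z_i$. Put

$$T=\sum_i\log\cosh\{\tfrac12\log(\widehat p_i/p_i)\},\qquad\ell=d\{1+\log(N/d)\}.$$

We claim that $E\exp(T)\le\exp(\ell)$. The argument combines the usual averaging of fitted and true likelihoods [15] with a bound on the logistic Shtarkov sum. That bound is known (see [13]), and we include its proof.

Since $\prod\widehat p_i\ge\prod p_i$,

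$$\exp(T)=\prod_i\frac{\widehat p_i+p_i}{2\sqrt{\widehat p_ip_i}}\le\prod_i\frac{\widehat p_i+p_i}{2p_i}=2^{-N}\sum_{I\subset\{1,\dots,N\}}\ \prod_{i\in I}\frac{\widehat p_i}{p_i}.$$

Given the covariates, the product indexed by $I$ has mean at most $\sum_{z\in\{0,1\}^I}\sup_\beta P_\beta(Z_I=z)$. Represent $Z_i$ as $1(X_i'\beta+\zeta_i>0)$, with independent logistic $\zeta_i$. This sum is then at most the expected number of patterns $z$ attainable by varying $\beta$ with $\zeta$ fixed. For fixed $\zeta$, the patterns form a class of VC dimension at most $d$. By Sauer's lemma, there are at most $\sum_{l\le d}\binom Nl\le\exp(\ell)$ of them. This proves the claim, which implies

$$E(T-\ell)_+^2\le2,\qquad ET^2\lesssim\ell^2.$$

For a control, put $\delta_i=\log(p_i/\widehat p_i)=\log\{(1+\widehat w_i)/(1+w_i)\}$. Then

$$\sum_{i:Z_i=0}\min(\delta_i^2,|\delta_i|)\lesssim T.\tag{A.6}$$

**The risk of one tilting function.** Let $h$ be as in (1), with $L\ge1$. Put $\omega(w)=wh(w)$ and $z=L/M$. In both cases,

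$$0\le1-h\le\min(1,w/L),\qquad wh^2\le L\min(1,w/L),\qquad\omega\le L.$$

Moreover, $\omega$ is nondecreasing and $(1+\omega)/(1+w)$ is nonincreasing.

Let $A_i=\omega(w_i)$ and $\widehat A_i=\omega(\widehat w_i)$ for controls, and set both to zero for the treated. By (A.2), the weighted control mean $\widehat\theta$ satisfies

$$n|\widehat\theta-\theta|\le\Big|\sum A_i(Y_i-\theta)\Big|+\Big|n-\sum A_i\Big|+2\sum|\widehat A_i-A_i|.$$

The first sum has mean $nE_1\{(h-1)(m_0-\theta)\}$. Hence each of the first two terms has second moment at most

$$n^2G(L)^2+nLG(L)\lesssim M^2(z^{-2}+1+z),$$

where we used Lemma 1.

For the third term, fix $a\ge1$. If $|\delta_i|\le a$, the two monotonicity properties give

$$|\widehat A_i-A_i|\le(1+A_i)\{\exp(|\delta_i|)-1\}\le(1+A_i)\exp(a)\min(|\delta_i|,1).$$

By (A.6), at most $CT/a$ controls have $|\delta_i|>a$, and each contributes at most $L$. With $\Sigma=\sum_i(1+A_i)^2$, Cauchy–Schwarz gives

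$$\Big(\sum|\widehat A_i-A_i|\Big)^2\lesssim\exp(2a)\,T\Sigma+(LT/a)^2.$$

By Lemma 1, $E\Sigma\le2N+2nLG(L)\lesssim M^2(1+z)$. Also $\operatorname{var}\Sigma\le(1+L)^2E\Sigma$. Therefore

$$E(T\Sigma)\le\ell E\Sigma+(2E\Sigma^2)^{1/2}\lesssim M^2\{\ell(1+z)+(1+z)^{3/2}\}.$$

The treated mean contributes $O(1/n)=O(r)$ to the risk. Altogether,

$$\frac{\mathcal R(\widehat\tau^h;D)}r\lesssim z^{-2}+\exp(2a)\{\ell(1+z)+(1+z)^{3/2}\}+\Big(\frac{\ell z}a\Big)^2.$$

Take $a=1+\frac18\log q$, so that $\ell\lesssim da$ and $\exp(2a)\lesssim q^{1/4}$. The right side is then $O(dq)$ whenever

$$(dq)^{-1/2}\le z\lesssim(q/d)^{1/2}.\tag{A.7}$$

**Choice of $j$.** Take the smallest $j\in\{1,\dots,k\}$ with $q^{k+j}/M\ge(dq)^{-1/2}$. If $j>1$, then (A.7) holds by minimality. If $j=1$, it holds because $M\gtrsim\sqrt N=\sqrt d\,q^{k+1/2}$. If there is no such $j$, then $M>N/\sqrt{dq}$. In that case $r>1/(dq)$, and the trivial bound of 4 on the risk suffices. ∎

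### A.5 Proof of Theorem 2: upper bound

From now on, write $q$ and $L_j$ for $\widetilde q$ and $\widetilde L_j$. Let $F$ be the law of $w$ among the treated, let $dF_h=h\,dF/\int h\,dF$, and let TV denote total variation distance.

**Lemma 3.** *Let $0<h\le1$, $H=E_1h(w)$ and $v=E_1\{wh(w)^2\}/(nH^2)$. Then*

$$\mathcal R(\widetilde\tau^h;D)^{1/2}\le\mathrm{TV}(F,F_h)+2\sqrt v+2n^{-1/2},\qquad\mathrm{TV}(F,F_h)\le1-H.$$

*As $v\to0$, the term $2\sqrt v$ may be replaced by $\{1+o(1)\}\sqrt v$.*

*Proof.* Put $\theta_h=E_1(hm_0)/H$. Then $|\theta_h-\theta|\le\mathrm{TV}(F,F_h)$, which is at most $1-H$ because $F\ge HF_h$.

With $A_i=(1-Z_i)w_ih(w_i)$, let $U=\sum A_i(Y_i-\theta_h)/(nH)$ and $W=\sum A_i/(nH)$. Both $EU^2$ and $E(1-W)^2$ are at most $v$, so (A.2) gives the first bound.

The weighted control mean also differs from $\theta_h$ by at most $|U|/(1-\delta)+1(W<1-\delta)$. Chernoff's method, with $\exp(-x)\le1-x+x^2/2$ for $x\ge0$, gives $P(W<1-\delta)\le\exp\{-\delta^2/(2v)\}$. Take $\delta=v^{1/4}$. ∎

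For $0<p<1$ and $0\le t\le1$, define

$$\psi(p,t)=\frac{\sqrt p\,(1-p)(1-t)}{1-p+pt},\qquad\kappa=\max_{p,t}\,t\,\psi(p,t).$$

Put $y=\sqrt{1-p}$. The maximum over $t$ is at $t=y/(1+y)$, which leaves $\kappa^2=\max_yy^4(1-y)/(1+y)^3$. This is maximized at $y=\sqrt3-1$, so

$$\kappa^2=\frac{4(2-\sqrt3)^3}{3\sqrt3},\qquad\kappa=0.12169\ldots.$$

The maximizers are $p_*=2\sqrt3-3$ and $t_*=1-1/\sqrt3$. With $Q=4q/27$ and $\lambda_j=L_j/n$, the definitions give

$$\lambda_1=\tfrac92Q\sqrt{v_0},\qquad\lambda_{j+1}=q^{3/2}\lambda_j,\qquad Q\lambda_k=\tfrac94\kappa^2.\tag{A.8}$$

**Lemma 4.** *For every law $\Pi$ on $[0,\infty)$, $\mathrm{TV}(\Pi,\Pi_\phi)^2\le\frac94\kappa^2\int u\,d\Pi$. If $\phi$ is replaced by $1/(1+u)$, the inequality holds with constant $1/16$.*

*Proof.* Take a set $A$ with $\Pi(A)=p\in(0,1)$ and conditional mean $\bar u$, and put $t=\phi(\bar u)$. As $\phi$ is convex and at most 1, $\Pi_\phi(A)\ge pt/(1-p+pt)$. Hence $\Pi(A)-\Pi_\phi(A)\le\sqrt p\,\psi(p,t)$. Since $p\bar u\le\int u\,d\Pi$, it suffices to bound $\psi(p,\phi(u))^2/u$.

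For $u\ge1$, this ratio is $\frac94t^2\psi(p,t)^2\le\frac94\kappa^2$, with $t=\phi(u)$. For $u\le1$, it is $p(1-p)^2u/(3-pu)^2$, which increases in $u$. For the function $1/(1+u)$, it is

$$\frac{p(1-p)^2u}{\{1+(1-p)u\}^2}\le\frac{p(1-p)}4\le\frac1{16}.\qquad∎$$

Write $\mathcal R_j=\mathcal R(\widetilde\tau^{h_j};D)$. We must show that $\min_j\mathcal R_j\le\{1+o(1)\}Qr$, uniformly in $D$. We may assume that $r\le4/Q$. Then $\Delta=\sqrt r\log N$ is both $o(1)$ and $o(\sqrt{Qr})$.

By Lemma 1, $n^{-1/2}=O(\Delta)$ and $F(w>\eta M)\le G(M)/\eta=O(\Delta)$. Since $E_1(1/w)\le(1-\pi)/\pi$, Cauchy–Schwarz then gives $V\ge\{1-o(1)\}v_0$. We also use

$$1-\phi(u)\le\min(1,u/3),\qquad u\phi(u)^2\le\min(u,4/9).$$

*Suppose that $\lambda_j\ge\sqrt r$.* Then $1-H\le G(M)=O(\Delta)$, and $E_1(wh_j^2)\le MG(M)/\eta+\frac49L_jS$. So $v\to0$, and Lemma 3 gives

$$\sqrt{\mathcal R_j}\le\{1+o(1)\}(\tfrac49\lambda_jS)^{1/2}+O(\Delta).\tag{A.9}$$

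*Suppose that $\lambda_j<\sqrt r$.* Then $E_1(wh_j^2)\le MG(M)\le11nr$, and $1-H\le V/(3\lambda_j)+O(\Delta)$. If $H\ge\eta$, then $\sqrt v=O(\Delta)$ and Lemma 3 applies. If $H<\eta$, then $\sqrt{\mathcal R_j}\le1+2n^{-1/2}\le\{1+o(1)\}(1-H)$. In both cases,

$$\sqrt{\mathcal R_j}\le\{1+o(1)\}V/(3\lambda_j)+O(\Delta).\tag{A.10}$$

We now distinguish three ranges of $r$.

1. If $\sqrt r\le\lambda_1$, use (A.9) and $\frac49\lambda_1S=2Q\sqrt{v_0}\,S\le Q(v_0+S^2)$.

2. If $\lambda_j<\sqrt r\le\lambda_{j+1}$, use (A.10) for $h_j$ and (A.9) for $h_{j+1}$. Since $V^2S^2\le\frac4{27}(V+S^2)^3$,
$$\min\Big\{\frac{V^2}{9\lambda_j^2},\frac49\lambda_{j+1}S\Big\}\le\Big(\frac{16}{729}q^3V^2S^2\Big)^{1/3}\le Q(V+S^2).$$

3. If $\sqrt r>\lambda_k$, let $\Pi$ be the law of $w/L_k$ under $F$, given $w\le\eta M$. Its mean is at most $\{1+o(1)\}V/\lambda_k$, which is $O(1)$ by Lemma 2. Jensen's inequality gives $H\ge c$ for $h_k$. Thus $\sqrt v=O(\Delta)$, and the conditioning changes $\mathrm{TV}(F,F_{h_k})$ by $O(\Delta)$. Lemmas 3 and 4 and (A.8) give
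$$\sqrt{\mathcal R_k}\le\{1+o(1)\}\sqrt{QV}+O(\Delta).$$

In each range, Lemma 2 gives $\min_j\mathcal R_j\le\{1+o(1)\}Qr$. The price is therefore at most $\{1+o(1)\}4Q=\{1+o(1)\}16q/27$. ∎

### A.6 Proof of Theorem 2: lower bound

**The designs.** Let $t_i=2/3$ for $i<k$, and let $t_k=t_*$. Define odds levels $u_0=\pi/(1-\pi)$ and $u_i=4L_i/(9t_i^2)$ for $1\le i\le k$.

For $j=0,\dots,k$, the design $D_j$ places a share $p_j$ of the treated at odds $u_j$, a share $s_jL_{j+1}/L_i$ at each $u_i$ with $i>j$, and the rest at $u_0$. The remaining control probability is placed at a point with $e=0$. The parameters are as follows.

| | $p_j$ | $s_j$ | $r_j$ |
|---|---|---|---|
| $j=0$ | $0$ | $\sqrt{v_0}$ | $2v_0$ |
| $0<j<k$ | $2q\lambda_j$ | $\sqrt q\,\lambda_j$ | $3q\lambda_j^2$ |
| $j=k$ | $p_*$ | $0$ | $p_*u_k/n$ |

Bounding the variance and bias of $n^{-1}\sum_l\{Z_l-(1-Z_l)w_l1(w_l\le u_j)\}(Y_l-\frac12)$ gives

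$$4\mathcal R^*(D_j)\le v_0+p_ju_j/n+\{1+o(1)\}s_j^2=\{1+o(1)\}r_j.$$

By (A.8),

$$p_j\psi(p_j,t_j)^2=\{1+o(1)\}Qr_j\quad(j\ge1),\qquad\tfrac49\lambda_{j+1}s_j=Qr_j\quad(j<k).\tag{A.11}$$

The expected numbers of controls at $u_0$ and at $u_j$ tend to infinity. The expected number above $u_j$ is $O(1/q)$.

Let $J(h)$ be the largest $i\ge1$ with $h(u_i)>t_ih(u_0)$, or 0 if there is none. Given a list of $k$ functions, choose $j\in\{0,\dots,k\}$ different from all their values of $J$. It suffices to show that every $h$ with $J(h)\ne j$ has risk at least $\{1-o(1)\}Qr_j$ on $D_j$.

We take $Y(1)=0$ and let $Y(0)$ be the indicator of a set of odds levels. The absolute error is then the distance between that set's share of the control weight and its share of the treated population. All events below involve only counts, so the bounds are uniform in $h$.

**Case $J(h)<j$.** Here $h(u_j)\le t_jh(u_0)$. The weight share of $u_j$ is at most $\{1+o_P(1)\}p_jt_j/(1-p_j+p_jt_j)$, whereas its treated share is $p_j$. The risk is thus at least $\{1-o(1)\}p_j\psi(p_j,t_j)^2$, and (A.11) applies.

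**Case $J(h)=i>j$.** Here $j<k$, so $p_j\to0$.

Suppose first that $h(u_j)>2h(u_0)$, which requires $j\ge1$. With probability tending to one, no control lies above $u_j$. The weight share of $u_j$ is then at least $\{2-o_P(1)\}p_j$. So the risk is at least $\{1-o(1)\}p_j^2$, and $p_j^2=9Qr_j$.

Suppose instead that $h(u_j)\le2h(u_0)$, and let $Y(0)=1(w>u_j)$. There is exactly one control at $u_i$ with probability $\{1-o(1)\}ns_jL_{j+1}/(L_iu_i)$. Given this event, the total weight at $u_0$ and $u_j$ is at most $\{1+o_P(1)\}nh(u_0)$. Since $u_i/n\to0$, the weight share above $u_j$ is at least $\{1-o_P(1)\}t_iu_i/n$. The treated share above $u_j$ is $O(s_j)=o(u_i/n)$. The risk is therefore at least

$$\{1-o(1)\}\frac{ns_jL_{j+1}}{L_iu_i}\Big(\frac{t_iu_i}n\Big)^2=\{1-o(1)\}\tfrac49\lambda_{j+1}s_j,$$

and (A.11) completes the proof. ∎

### A.7 Proof of Corollary 1

For $k=1$, (A.8) gives $Q=\kappa(2\sqrt{v_0})^{-1/2}$.

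For shifted overlap weights, put $\lambda=L/n=(v_0/4)^{1/4}$. Repeat ranges 1 and 3 of Appendix A.5. The constant $4/9$ becomes $\sup_uu/(1+u)^2=1/4$, and the constant in Lemma 4 becomes $1/16$. The ratio of the risk to $r$ is at most $1+o(1)$ times

$$\max\Big\{\frac\lambda{8\sqrt{v_0}},\frac1{16\lambda}\Big\}=\frac Q{8\kappa},$$

and $1/(8\kappa)<1.03$.

For the lower bounds, fix $u\asymp N^{3/4}$. The two cases of Appendix A.6 give the following bounds on the worst-case ratio of the risk to $r$, up to factors $1-o(1)$.

- If $h(u)=h(u_0)>0$, use a treated share $\sqrt{v_0}$ at $u$. The ratio is at least $u/(2n\sqrt{v_0})$.
- If $h(u')\le th(u_0)$ for some $u'\asymp u$ and fixed $t<1$, use a fixed treated share $p$ at $u'$. The ratio is at least $n\psi(p,t)^2/u'$.

Any truncation satisfies either the first condition, or the second with $u'=4u$ and $t=1/4$. Here $\psi(1/2,1/4)^2/4=0.045$. Choosing $u$ to equate the two bounds gives $\sqrt{0.045}\,Q/\kappa>1.74\,Q$.

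Any hard trimming satisfies either the first condition, or the second with $u'=u$ and $t=0$. Here $\psi(p,0)^2=p$. Equating the bounds gives $\sqrt p\,Q/\kappa$, which exceeds $8.2\,Q$ for $p$ near 1. ∎
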